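# Learning probabilities from spin correlations: exact worst-case limits for maximum entropy and every other rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Obuchi, Cocco and Monasson found that a distribution over $N$ spins, with entropy $\sigma_1$ per spin, is learned from about $e^{N\sigma_1}$ random observables. They asked how this extends to realistic observables. We give the exact worst-case answer when the data are the noiseless correlations of all orders up to $\kappa N$, with $0<\kappa<1$.

Let $0<\sigma_1<\log2$, and let $m$ be the magnetization of a single spin of entropy $\sigma_1$. If $\kappa>\sqrt{1-m^2}$, every distribution compatible with the data converges to the target in total variation. If $\kappa<\sqrt{1-m^2}$, two targets of entropy $\sigma_1$ with disjoint supports produce the same data. We also compute the exact exponent of the squared distance to the target, in the worst case over all targets. It is the same for every entropic bias, and no inference rule improves it.

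The results follow from an $\ell^1$ uncertainty principle on the hypercube with an optimal exponent. The method also gives $\|P\|_{L^q}\le(2q-1)^{d/2}\|P\|_{L^1}$ for polynomials of degree $d$ in unbiased spins and $1<q<\infty$, with the best possible base.

## 1 Introduction

Models of systems with many components are usually fitted to a list of measured averages. Many distributions reproduce those averages, and the maximum entropy (ME) principle selects one of them. One would like to know how long the list must be, and how much the selection matters.

Obuchi, Cocco and Monasson [1] studied both questions with the replica method, for observables taking independent Gaussian values on the $2^N$ configurations. They found a *learning edge*, which separates the large probabilities, already learned, from the small ones. The edge reaches the typical configurations when the number $M$ of observables is the exponential of the entropy. They also found that a bias towards large entropies does not change the exponent of the distance to the target. They describe Gaussian observables as a pessimistic choice, and ask how the required $M$ and the phase transitions change for realistic observables.

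The present work takes the observables used in practice: magnetizations, pair correlations, and so on up to order $k=\lfloor\kappa N\rfloor$. As in [1], the target is not assumed to belong to a parametric family. We find that a sharp transition survives, but at a much larger $M$. At the entropy of the running example of [1], a count of observables would predict $\kappa\approx0.27$. The true worst-case threshold is $\kappa\approx0.89$. Just below it, all but an exponentially small fraction of the $2^N$ correlations are known, and they still do not suffice.

Several earlier results bear on this problem. Kahle [2] proved that a target supported on fewer than $2^k$ configurations is determined by its marginals of order $k$. This requires all other probabilities to vanish exactly. The probability of a single configuration is studied in [3], and product targets in [4]. The quantum algorithms of Ambainis et al. [5] and Kothari [6] imply, through the polynomial method, that $\kappa=O(\sqrt{\sigma_1/\log(1/\sigma_1)})$ suffices for a fixed accuracy. They do not determine the constant, so they do not locate a transition.

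The closest results are those of Polyanskiy and Samorodnitsky [7] and of Kirshner and Samorodnitsky [8]. They give sharp bounds on how much of the $\ell^2$ mass of a low-degree polynomial can lie on a small set, and the circle $\kappa^2+m^2=1$ already appears in [7]. Learning probabilities requires the $\ell^1$ mass instead. Our Theorem 1 gives the sharp $\ell^1$ statement, from which the $\ell^2$ one follows by specializing to squares.

Section 2 fixes the notation and Section 3 states the results. The proofs, which do not use replicas, are in Section 4 and the Appendix. Section 5 gives numerical values and Section 6 concludes.

## 2 Definitions and notations

### 2.1 Target distribution

Configurations are $s\in\{\pm1\}^N$, and the target is $\hat p$. We write $\|g\|_q=(\sum_s|g_s|^q)^{1/q}$, so the total variation distance is $\frac12\|p-\hat p\|_1$. The Shannon entropy is $S(p)$.

A sequence of targets *has entropy* $\sigma_1$ if $-N^{-1}\log\hat p_s\to\sigma_1$ in probability when $s$ is drawn from $\hat p$. In [1], $\sigma_1$ is the point where the entropy curve touches the diagonal.

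A spin of magnetization $m=\tanh H$ has entropy
$$h(m)=\log(2\cosh H)-mH .$$
This decreases from $\log2$ to $0$ as $m$ goes from $0$ to $1$. The independent spin model $\pi_s\propto\exp(H\sum_is_i)$ has entropy $h(m)$.

### 2.2 Correlations, version space, and inference rules

Fix $0<\kappa<1$ and put $k=\lfloor\kappa N\rfloor$. Call a vector $g$ *$k$-null* if
$$\sum_sg_s\prod_{i\in I}s_i=0\qquad\text{for all }I\subset\{1,\dots,N\}\text{ with }|I|\le k .$$
Let $\chi_s=\prod_is_i$. Multiplication by $\chi$ exchanges $I$ with its complement, so
$$g\text{ is $k$-null}\iff\chi g\text{ is a polynomial of degree at most }N-k-1.\tag{1}$$

A distribution $p$ is *admissible* if $p-\hat p$ is $k$-null. The admissible distributions form the *version space*, here at zero tolerance. The number of observables is $M=e^{N\alpha+o(N)}$, with $\alpha=h(1-2\kappa)$ for $\kappa\le\frac12$ and $\alpha=\log2$ otherwise.

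A *rule* is any map from the measured correlations to a vector indexed by configurations. It is *admissible* if its output always is. The ME distribution defines an admissible rule. By convexity, so does the center of mass of the version space under the weight $e^{\Gamma S(p)}$ of [1], for every bias $\Gamma$.

### 2.3 The exponent $\Phi$

For real $t,b$ and for $|\kappa|,|m|<1$, define
$$A(t,b)=\operatorname{arccosh}(\cosh t\cosh b),\qquad \Phi(\kappa,m)=\max_{t,b}\,[\kappa t+mb-A(t,b)].\tag{2}$$
The maximum exists because $A\ge|t|+|b|-\log4$. The function $\Phi$ is nonnegative and convex, hence continuous.

Concavity of $v\mapsto\log\cosh\sqrt v$ gives $A\ge\sqrt{t^2+b^2}$, and the two sides are asymptotically equal at the origin. Therefore
$$\Phi(\kappa,m)>0\iff\kappa^2+m^2>1.\tag{3}$$

## 3 Overview of results

### 3.1 The error on a set of configurations

**Theorem 1.** *Let $0<\kappa,m<1$.*

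*(a) For every $N$, every target $\hat p$, every admissible $p$, and every set $L$ of at most $e^{Nh(m)}$ configurations,*
$$\sum_{s\in L}|p_s-\hat p_s|\le e^{-N\Phi(\kappa,m)}\,\|p-\hat p\|_1.\tag{4}$$

*(b) The exponent is optimal. As $N\to\infty$, there are such $\hat p$, $p$ and $L$ for which $\|p-\hat p\|_1=2$ and the left side of (4) is $e^{-N\Phi(\kappa,m)+o(N)}$.*

### 3.2 Phase transition and learning edge

**Theorem 2.** *Let $\sigma_1=h(m)$ with $0<m<1$, and put $\kappa_c=\sqrt{1-m^2}$.*

*(a) If $\kappa>\kappa_c$, then for every sequence of targets of entropy $\sigma_1$,*
$$\sup_{p\ \mathrm{admissible}}\|p-\hat p\|_1\to0 .$$

*(b) If $\kappa<\kappa_c$, there are two sequences of targets of entropy $\sigma_1$ which, for large $N$, have disjoint supports and the same correlations up to order $k$. Every rule has total variation error at least $\frac12$ on one of the two.*

These results determine the worst-case learning edge,
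$$\hat\omega(\kappa)=h\big(\sqrt{1-\kappa^2}\big).$$
Consider the configurations with $\hat p_s\ge e^{-N\omega}$, of which there are at most $e^{N\omega}$. If $\omega<\hat\omega$, their total error is exponentially small for every target and every admissible $p$, by (3) and (4). If $\omega>\hat\omega$, Theorem 2(b) gives a target in which they carry almost all the weight, and an admissible distribution in which they carry none.

The Gaussian criterion $\alpha=\sigma_1$ of [1] corresponds to $\kappa=(1-m)/2$, which is smaller even than $\kappa_c/2$. The two targets of Theorem 2(b) differ by a parity, which is one bit of information. Below $\kappa_c/2$, a number of bits proportional to $N$ can be hidden.

**Proposition 3.** *With the notation of Theorem 2, let $\kappa<\kappa_c/2$. There is $c>0$ such that, for all large $N$, some target satisfies $S(\hat p)\le N\sigma_1$ and $S(p^{\rm ME})-S(\hat p)\ge cN$.*

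### 3.3 Distance to the target and entropic bias

The order parameter $R$ of [1] is the squared Euclidean distance from the inferred distribution to the target. Let $R_{\max}$ be its supremum over all targets, for a given rule. Define
$$r(\kappa)=-2\kappa t-\log(1-\sinh^2t),\qquad\text{where}\quad e^{2t}=\frac{3\kappa+\sqrt{1+8\kappa^2}}{1+\kappa}.\tag{5}$$

**Theorem 4.** *Let $0<\kappa<1$. Every admissible rule has $R_{\max}\le4e^{Nr(\kappa)}$. Every rule has $R_{\max}\ge e^{Nr(\kappa)-o(N)}$.*

The independence from $\Gamma$ found in [1] thus holds for correlations in the worst case. The exponent itself is very different. For Gaussian observables, with high probability every version space has squared diameter $O(N/M)$ [9], which gives the exponent $-\alpha$. For small $\kappa$ one has $\alpha\sim\kappa\log(1/\kappa)$, whereas $r(\kappa)\sim-\kappa^2$.

### 3.4 Moments of polynomials

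Let $\|\cdot\|_{L^q}$ denote the norm for the uniform probability measure on $\{\pm1\}^N$.

**Corollary 5.** *For $1<q<\infty$, every real polynomial $P$ of degree at most $d$ on $\{\pm1\}^N$ satisfies*
$$\|P\|_{L^q}\le(2q-1)^{d/2}\,\|P\|_{L^1}.$$
*No base smaller than $\sqrt{2q-1}$ works for all $N$ and $d$.*

For $q=2$ the optimal base is therefore $\sqrt3$. Hypercontractivity gives the base $e$, and the best earlier value known to us is about $2.69$, due to Eskenazis and Ivanisvili [10]. Homogeneous polynomials admit a smaller base [11].

## 4 Analytical calculations

We attach to a $k$-null vector a bounded holomorphic function with a zero of order $k+1$, and apply the Schwarz lemma. Complex analysis is used for polynomial inequalities on the cube in [10, 11]. Here the one-spin factors depend on the preceding spins, a choice suggested by the weighted decision trees of [12].

### 4.1 One spin

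The map below is a complex geodesic of the $\ell^1$ ball of $\mathbb C^2$, of the kind studied in [13]. We verify its properties directly.

**Lemma 6.** *Let $t>0$ and $b\in\mathbb R$, and put $w_\pm=e^{\pm b-A(t,b)}$. There are holomorphic functions $f^b_+,f^b_-$ on the unit disc such that $|f^b_+|+|f^b_-|\le1$ and*
$$f^b_\varepsilon(\varepsilon e^{-t})=\varepsilon w_\varepsilon,\qquad f^b_\varepsilon(-\varepsilon e^{-t})=0\qquad(\varepsilon=\pm1).$$

*Proof.* Since $A>|b|$, we have $0<w_\pm<1$. Put $D=(w_++w_-)(1+w_+w_-)$ and
$$u_+(\zeta)=\frac{w_+(\zeta+w_-)(1+w_-\zeta)}D,\qquad u_-(\zeta)=\frac{w_-(\zeta-w_+)(1-w_+\zeta)}D .$$
The pair $(u_+,u_-)$ equals $(w_+,0)$ at $\zeta=w_+$, and $(0,-w_-)$ at $\zeta=-w_-$. On the unit circle,
$$|u_+|+|u_-|=\frac{w_+|1+w_-\zeta|^2+w_-|1-w_+\zeta|^2}D=1,$$
because the terms in $\operatorname{Re}\zeta$ cancel. The sum is subharmonic, so it is at most $1$ in the disc.

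By the definition of $A$,
$$\frac{w_++w_-}{1+w_+w_-}=\frac{\cosh b}{\cosh A}=\frac1{\cosh t}=\frac{2e^{-t}}{1+e^{-2t}}.$$
Equivalently, $\operatorname{artanh}w_++\operatorname{artanh}w_-=2\operatorname{artanh}e^{-t}$. The disc automorphisms $\varphi(z)=(z+c)/(1+cz)$, with $-1<c<1$, act on the real diameter by translating $\operatorname{artanh}z$. One of them therefore sends $e^{-t}$ to $w_+$ and $-e^{-t}$ to $-w_-$. Take $f^b_\pm=u_\pm\circ\varphi$. ∎

### 4.2 From one spin to $N$ spins

For $t>0$ and $0<\beta<1$, define
$$\Psi(t,\beta)=\sup_{H\in\mathbb R}\,[A(t,\beta H)-\beta\log(2\cosh H)].\tag{6}$$

**Lemma 7.** *Let $g$ be real and $k$-null, for any integer $k\ge-1$. Let $1<q<\infty$ and $\beta=1-1/q$. Then for all $t>0$,*
$$\|g\|_q\le e^{N\Psi(t,\beta)-(k+1)t}\,\|g\|_1.\tag{7}$$

*Proof.* Let $\nu$ be a strictly positive distribution. Write it as a product of conditional probabilities,
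$$\nu_s=\prod_{i=1}^N\frac{e^{H_is_i}}{2\cosh H_i},\qquad H_i=H_i(s_1,\dots,s_{i-1}).$$
For $\zeta$ in the unit polydisc put
$$F_s(\zeta)=\prod_{i=1}^Nf^{\beta H_i}_{s_i}(\zeta_i).$$
Summing over $s_N$, then over $s_{N-1}$, and so on, Lemma 6 gives $\sum_s|F_s(\zeta)|\le1$.

For $|z|<1$ define
$$G(z)=\sum_s\operatorname{sign}(g_s)\,\chi_s\sum_{s'}g_{s'}\,F_s(zs'_1,\dots,zs'_N).$$
Then $|G(z)|\le\|g\|_1$. The coefficient of $z^j$ in $F_s(zs')$ is a polynomial of degree at most $j$ in $s'$. Since $g$ is $k$-null, $G$ vanishes to order at least $k+1$ at the origin. The Schwarz lemma gives
$$|G(e^{-t})|\le e^{-(k+1)t}\|g\|_1 .$$

At $z=e^{-t}$, only the terms with $s'=s$ survive, by Lemma 6. Hence
$$G(e^{-t})=\sum_s|g_s|\prod_ie^{\beta H_is_i-A(t,\beta H_i)}\ \ge\ e^{-N\Psi(t,\beta)}\sum_s|g_s|\,\nu_s^\beta .$$
The resulting bound on $\sum_s|g_s|\nu_s^\beta$ extends by continuity to every distribution $\nu$. For $g\neq0$ and $\nu_s=|g_s|^q/\|g\|_q^q$, this sum equals $\|g\|_q$. ∎

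### 4.3 Targets with the same correlations

Let $X$ be the sum of the $N$ single-spin flip operators, and let $Y$ be multiplication by $\sum_is_i$. A monomial of degree $j$ is an eigenvector of $X$ with eigenvalue $N-2j$.

Let $Q$ be a real vector with $\|Q\|_2=1$, lying in the sum of the eigenspaces of $X$ with eigenvalues greater than $k$. Then $Q^2$ has degree at most $N-k-1$, so $\chi Q^2$ is $k$-null by (1). It follows that
$$p^\pm=(1\pm\chi)\,Q^2\tag{8}$$
are probability distributions with disjoint supports and the same correlations up to order $k$. The device of multiplying a square by the parity is used for the AND function in [14].

*Proof of Theorem 1(b).* The argument is of Gärtner–Ellis type. Let $\Pi_x$ and $\Pi'_y$ be the spectral projections of $X$ and $Y$. Put $c_{xy}=\|\Pi'_y\Pi_x\|^2$, in operator norm, and
$$T=e^{bY/2}e^{tX/2}=\sum_{x,y}e^{(tx+by)/2}\,\Pi'_y\Pi_x .$$
For $N=1$, the matrix $T^{\mathsf T}T$ has determinant $1$ and trace $2\cosh t\cosh b$, so its eigenvalues are $e^{\pm A}$. For general $N$, $T$ is a tensor power, and $\|T\|^2=e^{NA(t,b)}$.

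The sum has $(N+1)^2$ terms. Each equals $\Pi'_yT\Pi_x$, so has norm at most $\|T\|$. Thus the convex functions
$$A_N(t,b)=\frac1N\max_{x,y}\,[tx+by+\log c_{xy}]$$
satisfy
$$A-\frac{4\log(N+1)}N\le A_N\le A .$$
In particular, $A$ is convex.

Fix $\eta>0$. By (3) and continuity, choose $\kappa'\in(\kappa,1)$ and $m'\in(m,1)$ with
$$0<\Phi(\kappa',m')<\Phi(\kappa,m)+\eta .$$
Let $(t,b)$ attain the maximum defining $\Phi(\kappa',m')$. It is not the origin, so $A$ is differentiable there and $\nabla A(t,b)=(\kappa',m')$.

Let $(x_N,y_N)$ attain the maximum in $A_N(t,b)$. For all $t',b'$,
$$A(t',b')\ge A_N(t',b')\ge A_N(t,b)+(t'-t)\frac{x_N}N+(b'-b)\frac{y_N}N .$$
Every limit point of $(x_N,y_N)/N$ is therefore a subgradient of $A$ at $(t,b)$, and equals $(\kappa',m')$. Consequently
$$\frac1N\log c_{x_Ny_N}\to-\Phi(\kappa',m').$$

For large $N$ we have $x_N>k$ and $y_N>mN$. The set $L=\{s:\sum_is_i=y_N\}$ then has at most $e^{Nh(m)}$ elements. Choose a real unit vector $Q$ in the range of $\Pi_{x_N}$ with $\sum_{s\in L}Q_s^2=c_{x_Ny_N}$. The distributions (8) satisfy
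$$\|p^+-p^-\|_1=2,\qquad\sum_{s\in L}|p^+_s-p^-_s|=2c_{x_Ny_N}.$$
Letting $\eta\to0$ slowly with $N$ gives the lower bound. The matching upper bound is part (a), proved next. ∎

### 4.4 The saddle point

For $t>0$, direct differentiation gives
$$\partial_bA=\frac{\sinh b}{\sqrt{\sinh^2b+\tanh^2t}}.\tag{9}$$
By this formula and symmetry, $\nabla A\in(0,1)^2$ when $t,b>0$.

The bracket in (6) is even in $H$. For $H>0$, its derivative is $\beta[\partial_bA(t,\beta H)-\tanh H]$. By (9), this has the sign of
$$\frac{\sinh\beta H}{\sinh H}-\tanh t .$$
The ratio decreases strictly from $\beta$ to $0$, since $v\coth v$ is increasing for $v>0$. So if $\tanh t\ge\beta$, the supremum in (6) is attained at $H=0$. Otherwise it is attained at the unique $H>0$ with
$$\sinh\beta H=\tanh t\,\sinh H.\tag{10}$$

Suppose that (10) holds, and put $(\kappa,m)=\nabla A(t,\beta H)$. Then $m=\tanh H$ by (9). Since $A$ is convex, $(t,\beta H)$ attains the maximum in (2). Using $h(m)=\log(2\cosh H)-mH$, we obtain
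$$\Psi(t,\beta)-\kappa t=-\Phi(\kappa,m)-\beta h(m).\tag{11}$$

*Proof of Theorem 1(a).* We may assume $\Phi(\kappa,m)>0$. A maximizer $(t,b)$ in (2) then satisfies $\nabla A(t,b)=(\kappa,m)$, which forces $t,b>0$.

Write $m=\tanh H$. By (9), $\sinh b=\tanh t\sinh H$. So $\beta=b/H$ lies in $(0,1)$, and (10) holds. Put $q=1/(1-\beta)$ and $g=p-\hat p$. Hölder's inequality, Lemma 7 and $k+1>\kappa N$ give
$$\sum_{s\in L}|g_s|\le|L|^\beta\|g\|_q\le e^{N[\beta h(m)+\Psi(t,\beta)-\kappa t]}\,\|g\|_1 .$$
By (11), this is (4). ∎

The same computation shows that Lemma 7 is sharp. Suppose (10) holds and $\kappa=\partial_tA(t,\beta H)$. By Hölder's inequality and (11), the difference $g=p^+-p^-$ from Theorem 1(b) satisfies
$$\|g\|_q\ge e^{N[\Psi(t,\beta)-\kappa t]-o(N)}\,\|g\|_1.\tag{12}$$

### 4.5 The transition

*Proof of Theorem 2(a).* Choose $0<m'<m$ with $\kappa^2+m'^2>1$, and let $L=\{s:\hat p_s\ge e^{-Nh(m')}\}$. Then $|L|\le e^{Nh(m')}$. Also $\hat p(L^c)\to0$, because $h(m')>\sigma_1$.

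For $g=p-\hat p$, normalization gives
$$\sum_{s\notin L}|g_s|\le p(L^c)+\hat p(L^c)\le2\hat p(L^c)+\sum_{s\in L}|g_s| .$$
Theorem 1(a) then yields, for large $N$ and every admissible $p$,
$$\frac12\|p-\hat p\|_1\le\frac{\hat p(L^c)}{1-2e^{-N\Phi(\kappa,m')}}\to0.\qquad∎$$

*Proof of Theorem 2(b).* Let $\pi$ be the independent spin model of magnetization $m$. In the product unit vector $\sqrt\pi$, each spin flip has expectation $\sqrt{1-m^2}=\kappa_c$. The spectral measure of $X$ in this vector is therefore the law of a sum of $N$ independent signs of mean $\kappa_c$.

Let $Q$ be the normalized projection of $\sqrt\pi$ on the eigenvalues greater than $k$. Since $\kappa<\kappa_c$, the law of large numbers gives $\|Q-\sqrt\pi\|_2\to0$. By Cauchy–Schwarz, $\|Q^2-\pi\|_1\to0$.

Take the targets (8). Wherever $Q_s^2\notin[\pi_s/2,2\pi_s]$, we have $Q_s^2\le2|Q_s^2-\pi_s|$. These configurations thus have vanishing weight under $Q^2$, and so do those that are atypical for $\pi$. Each of $p^\pm$ equals $2Q^2$ on its support, so both have entropy $h(m)$.

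A rule returns the same output for $p^+$ and $p^-$, and their total variation distance is $1$. The triangle inequality finishes the proof. ∎

### 4.6 Distances and moments

*Proof of Theorem 4.* Take $\beta=\frac12$ and $0<t<\frac12\log3$, so that $\tanh t<\frac12$. Equation (10) reads $2\cosh(H/2)=\coth t$. At its solution,
$$e^{A(t,H/2)}=\frac1{\sinh t},\qquad2\cosh H=\frac{1-\sinh^2t}{\sinh^2t}.$$
Hence
$$2\Psi(t,\tfrac12)=-\log(1-\sinh^2t),\qquad(\partial_tA)(t,H/2)=\frac{\sinh t\cosh t}{1-\sinh^2t}.$$
The last expression increases from $0$ to $1$ on this interval, and equals $\kappa$ at the value of $t$ in (5). At that value, $2\Psi-2\kappa t=r(\kappa)$.

Lemma 7 and $\|p-\hat p\|_1\le2$ now give $\|p-\hat p\|_2^2\le4e^{Nr(\kappa)}$ for every admissible $p$. Conversely, (12) gives two targets with the same data at squared distance at least $e^{Nr(\kappa)-o(N)}$. Any rule has squared error at least a quarter of this on one of them. ∎

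*Proof of Corollary 5.* We may assume $d\le N$. By (1), $g=\chi P$ is $(N-d-1)$-null. With $\beta=1-1/q$,
$$\frac{\|P\|_{L^q}}{\|P\|_{L^1}}=2^{\beta N}\,\frac{\|g\|_q}{\|g\|_1}.$$
Choose $\tanh t=\beta$, so that $e^{2t}=2q-1$. The supremum in (6) is attained at $H=0$, and $\Psi=t-\beta\log2$. Lemma 7 bounds the ratio by $e^{td}$, as claimed.

For optimality, fix $H>0$, define $t$ by (10), and put $\kappa=\partial_tA(t,\beta H)<1$. Evaluating the bracket in (6) at zero shows that $\Psi\ge t-\beta\log2$. So (12) gives polynomials of degree at most $(1-\kappa)N$ whose ratio is at least $e^{t(1-\kappa)N-o(N)}$. Any valid base is therefore at least $e^t$. As $H\to0$, we have $\tanh t\to\beta$ and $e^t\to\sqrt{2q-1}$. ∎

## 5 Numerical values

The table evaluates Theorem 2 at the entropies of three independent spin models. With $m=\tanh H$, the threshold is $\kappa_c=1/\cosh H$. The first row has the entropy used throughout [1].

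| $H$ | $\sigma_1$ (Gaussian threshold for $\alpha$) | $\kappa$ at which $\alpha=\sigma_1$ | $\kappa_c$ | $\alpha$ at $\kappa_c$ |
|---|---|---|---|---|
| 0.5 | 0.582 | 0.269 | 0.887 | $\log2$ |
| 1 | 0.365 | 0.119 | 0.648 | $\log2$ |
| 2 | 0.090 | 0.018 | 0.266 | 0.579 |

One has $\kappa_c>\frac12$ as soon as $\sigma_1>h(\sqrt3/2)\approx0.246$. Above this entropy, measuring correlations in increasing order requires almost all of them in the worst case.

For $\kappa=0.1$, $0.25$ and $0.5$, the distance exponent (5) is $-0.010$, $-0.060$ and $-0.216$. The same numbers of Gaussian observables guarantee $-0.325$, $-0.562$ and $-0.693$.

## 6 Conclusion

Three features of [1] have exact worst-case counterparts for spin correlations: a learning edge, a transition located by the entropy, and a distance exponent independent of the entropic bias. The count $M\approx e^{N\sigma_1}$ does not carry over. It is replaced by the condition $\kappa^2+m^2>1$, which no inference rule can relax.

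Our results concern exact data and the worst target, and Theorem 2 leaves out the critical value $\kappa=\kappa_c$. Particular targets can be much easier: ME recovers an independent spin model from its magnetizations alone. The hard targets constructed here involve parities, so they leave untouched the suggestion in [1] that an entropic bias helps when the target is also smooth. A natural next step is to find the exact order of correlations up to which ME can overestimate the entropy by an amount proportional to $N$. Proposition 3 shows that it is at least $N\kappa_c/2$.

## Appendix: Proof of Proposition 3

Choose $m'\in(m,1)$, $\kappa'<\sqrt{1-m'^2}$ and $\delta<\frac12$, with $\delta\kappa'>\kappa$.

Apply the proof of Theorem 2(b) to a fixed large number $\ell$ of spins. It gives distributions $p^\pm$ with disjoint supports and the same correlations up to order $\lfloor\kappa'\ell\rfloor$. Their average $\bar p=Q^2$ approaches the independent spin model in total variation, so $S(\bar p)/\ell\to h(m')<\sigma_1$. We may thus assume $S(\bar p)\le\ell\sigma_1$.

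Split the $N$ spins into $n=\lfloor N/\ell\rfloor$ blocks, and set any remaining spins to $+1$. The Gilbert–Varshamov bound gives, for large $n$, a binary linear code of length $n$, distance at least $\delta n$ and dimension at least $c'n$, with $c'=c'(\delta)>0$. Let $\xi\in\{\pm1\}^n$ be uniform on its dual. Any fewer than $\delta n$ coordinates of $\xi$ are independent and unbiased, and $S(\xi)\le(1-c')n\log2$.

Given $\xi$, draw the blocks independently, block $j$ from $p^{\xi_j}$. Call the resulting distribution $\hat p$. If $\xi$ were uniform on $\{\pm1\}^n$, the result would be $\bar p^{\otimes n}$.

Consider a product of at most $k$ spins. Its conditional expectation given $\xi$ depends only on those $\xi_j$ whose block contains more than $\kappa'\ell$ of these spins. There are at most $\kappa N/(\kappa'\ell)$ such blocks, which is less than $\delta n$ for large $N$. Hence $\bar p^{\otimes n}$ is admissible.

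The configuration determines $\xi$, and each $\xi_j$ is unbiased. Therefore
$$S(p^{\rm ME})-S(\hat p)\ge S(\bar p^{\otimes n})-S(\hat p)=n\log2-S(\xi)\ge c'n\log2 .$$
Finally, $S(\hat p)\le nS(\bar p)\le N\sigma_1$. ∎
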